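# Learning-Augmented Graph Partitioning into Any Number of Parts of Prescribed Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of dividing an edge-weighted $n$-vertex graph into $q$ parts of prescribed sizes while cutting as little weight as possible. When $q$ is part of the input, no polynomial-time algorithm achieves any finite approximation factor unless P = NP, even if each part may receive $n^{0.99}$ extra vertices. Suppose that every vertex independently receives one persistent prediction. With a known probability $2\epsilon$ it names the vertex's part in a fixed optimum, and otherwise it is uniformly random. We obtain an $O(\log(1/\epsilon))$-approximation with probability at least $9/10$. The factor does not depend on $n$, $q$ or the weights. The algorithm runs in polynomial time if each part may receive $O(\epsilon^{-2}\log n)$ extra vertices, and in time $n^{O(\epsilon^{-2}\log n)}$ if every size must be exact.

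Both results follow from a decomposition theorem: the predictions split every graph into pieces of $O(\epsilon^{-2}\log n)$ vertices whose boundary labels are known, up to an error of $O(\log(1/\epsilon))$ times the optimum. Its main ingredient is a decomposition tree that distorts a predicted cut by $O(\log(1/\epsilon))$ in expectation, which is optimal for such trees. We also obtain an additive guarantee for Densest $k$-Subgraph.

## 1 Introduction

Given a graph $G=(V,E)$ with nonnegative edge weights and positive integers $k_1,\dots,k_q$ summing to $n=|V|$, *prescribed-size partitioning* asks for a map $f:V\to[q]$ with $|f^{-1}(a)|=k_a$ for every $a$. The goal is to minimize $\mathrm{cut}_G(f)$, the weight of the edges joining different parts. Equal sizes give balanced partitioning, the standard model for dividing a computation among processors.

Exact sizes make this problem inapproximable. Andreev and Räcke (2006) showed that it is NP-hard even to decide whether the optimum is zero. Algorithms for balanced partitioning therefore relax the sizes multiplicatively. They achieve $O(\sqrt{\log n\log q})$ with parts twice too large (Krauthgamer et al., 2009), and $O(\log n)$ with parts too large by any fixed factor above one (Feldmann and Foschini, 2015).

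Learning-augmented algorithms receive noisy information about a solution. Anonymous (2026) studied what such information achieves under an exact cardinality constraint, for Densest $k$-Subgraph (DkS). With membership labels that are correct with probability $1/2+\epsilon$, that work obtains the factor $O(1+\sqrt{\Delta\log n}/\epsilon)$ at maximum degree $\Delta$, and shows that strong conditional hardness remains. We ask whether equally weak labels can overcome the hardness caused by many cardinality constraints at once.

Fix a feasible target $f^\star$, for instance an optimum. Each vertex $v$ independently receives the label $f^\star(v)$ with probability $2\epsilon$, and a uniform element of $[q]$ otherwise. For $q=2$ this is the model above.

**Contributions.** For fixed $\epsilon$, these labels turn an inapproximable problem into one with a constant-factor approximation.

**Theorem 1 (Main approximation guarantee).** *Given $G$, the sizes $k_1,\dots,k_q$, the advantage $\epsilon\in(0,1/2)$, and predictions for a feasible target $f^\star$ (Definition 4), one can compute a partition $f$ that satisfies*
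$$\mathrm{cut}_G(f)\le O(\log(1/\epsilon))\cdot\mathrm{cut}_G(f^\star)$$
*with probability at least $9/10$, in either of two ways:*

*(a) in polynomial time, with $|f^{-1}(a)|\le k_a+O(\epsilon^{-2}\log n)$ for all $a$;*

*(b) in time $n^{O(\epsilon^{-2}\log n)}$, with $|f^{-1}(a)|=k_a$ for all $a$.*

*All hidden constants are absolute.*

For fixed $\epsilon$, no finite factor is possible without predictions in either setting, unless NP has randomized quasi-polynomial-time algorithms (Proposition 14).

Theorem 1 rests on a structural result that does not involve sizes. A *pinned partition* divides $V$ into *pieces* and gives each piece $P$ a *pin* $g(P)\in[q]$. Its *boundary error* is
$$\mathrm{err}(f^\star)=\sum_P\ \sum_{u\in P:\,f^\star(u)\ne g(P)}w(u,V\setminus P).$$
Small error means that we can cheaply fix the boundary of every piece to its pin. The pieces then interact only through the size constraints.

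**Theorem 2 (Decomposition into logarithmic pieces).** *Given $G$, $\epsilon$, and predictions for any fixed $f^\star:V\to[q]$ with $q\le n$, a polynomial-time algorithm returns a pinned partition whose pieces have $O(\epsilon^{-2}\log n)$ vertices. With probability at least $9/10$,*
$$\mathrm{err}(f^\star)\le O(\log(1/\epsilon))\cdot\mathrm{cut}_G(f^\star).$$

The main step is a prediction-guided form of Räcke's (2008) theorem, with $\log(1/\epsilon)$ in place of $\log n$. Decomposition trees are defined in Section 3. They satisfy $\mathrm{cut}_T(S)\ge\mathrm{cut}_G(S)$ for every $S$.

**Theorem 3 (Prediction-guided tree).** *Given $G$, $\epsilon$, and independent membership labels for a fixed $S^\star\subseteq V$, each correct with probability $1/2+\epsilon$, a polynomial-time algorithm returns a decomposition tree $T$ with*
$$\mathbb E\,\mathrm{cut}_T(S^\star)\le O(\log(1/\epsilon))\cdot\mathrm{cut}_G(S^\star).$$

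**Challenges and techniques.** *Local votes.* Anonymous (2026) averages labels over a vertex's neighbors. We average over a *panel* of $L$ vertices reached by a multicommodity flow of congestion $O(\log L)$. Making all votes reliable requires $L$ of order $\epsilon^{-2}\log n$, and the resulting factor grows with $n$. With constant $L$, a constant fraction of the votes can fail, at a cost unrelated to the optimum.

*Correcting votes without repeated losses.* We start with $L=O(\epsilon^{-4})$ and repeatedly contract the graph, doubling the panels in each round. An ordinary contraction loses a constant factor per round. We avoid this by using two kinds of merges. Nodes with the same predicted side merge almost for free. A node surrounded by the opposite side is absorbed, and the resulting decrease in the cut pays for the move. Failed votes cost something only on edges whose total weight grows singly exponentially with the round, while their probability falls doubly exponentially.

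*Many parts.* On a tree, panels of logarithmic size cost only a constant factor. This gives a pinned partition for each part separately. Uniform metric labeling then combines the $q$ partitions.

**Further results.** (1) The distortion in Theorem 3 is optimal, even with unlimited computation (Proposition 15). This lower bound concerns trees, and we do not claim that the factor in Theorem 1 is optimal. (2) For DkS, we find in polynomial time exactly $k$ vertices inducing at least $|E[S^\star]|-O(\log(1/\epsilon))\,\mathrm{cut}_G(S^\star)$ edges in expectation (Corollary 13). Whether Theorem 1(b) is achievable in polynomial time for unbounded $q$ remains open.

## 2 Related Work

**Graph partitioning.** Räcke (2008) obtained decomposition trees with expected distortion $O(\log n)$. Hajiaghayi (2026) gives a version for spanning trees. Anand et al. (2024) obtain factors logarithmic in the size of the optimal cut for small-set expansion. Manurangsi and Trevisan (2018) trade mildly exponential time for better factors. Makarychev et al. (2012) obtain constant factors on semi-random graphs, with relaxed sizes. Our graphs are arbitrary.

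**Vertex Prediction Model.** Noisy vertex labels have been used for Max-Cut and constraint satisfaction (Cohen-Addad et al., 2024; Ghoshal et al., 2025), for independent set (Braverman et al., 2024), and for DkS (Anonymous, 2026). These works concern maximization problems. Here the loss must be charged to an optimum that may be tiny or zero.

**Tools that we reuse.** Lemma 6 is Räcke's duality between distances and cuts (see also Andersen and Feige, 2009), proved with the updates of Garg and Könemann (2007). Our metric partitions follow Calinescu et al. (2005) and Fakcharoenphol et al. (2004), at a locally varying scale as in Lee and Naor (2005). Disjoint panels are chosen by the greedy clustering of Shmoys et al. (1997). Splitting one noisy bit into weaker copies is familiar from differential privacy (Kairouz et al., 2015) and average-case reductions (Brennan et al., 2018). Correcting errors at growing scales is in the spirit of Gács (2001). The new components are the contraction process of Section 5, its accounting, and the decomposition theorem built on it.

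## 3 Problem Setup and Persistent Vertex Predictions

We assume $2\le q\le n$ and delete edges of weight zero. We write $w(A,A')$ for the weight between two sets, and $\mathrm{cut}_G(S)=w(S,V\setminus S)$. Running times are expected, count arithmetic operations, and suppress polynomial factors in the encoding length of the input.

**Definition 4 (Persistent predictions).** Fix $f^\star:V\to[q]$ and a known $\epsilon\in(0,1/2)$. Independently for each vertex $v$, its label is $f^\star(v)$ with probability $2\epsilon$ and is uniform in $[q]$ otherwise. Each label is drawn once.

For a set $S^\star$, let $x_v=1$ on $S^\star$ and $x_v=-1$ elsewhere. *Binary labels of advantage $\epsilon$* are independent signs $y_v$ with $\mathbb E y_v=2\epsilon x_v$.

**Lemma 5 (Converting labels).** *(i) The predictions of Definition 4 can be converted into binary labels of advantage $\epsilon/2$ for any one part. (ii) If $\epsilon_0+\dots+\epsilon_s\le\epsilon$, binary labels of advantage $\epsilon$ can be converted into mutually independent label vectors of advantages $\epsilon_0,\dots,\epsilon_s$.*

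A *decomposition tree* $T$ is a rooted tree whose leaves are the vertices of $G$. The edge above a node with leaf set $C$ has capacity $\mathrm{cut}_G(C)$. Equivalently, its capacity is the weight of the edges of $G$ whose tree paths use it. We define $\mathrm{cut}_T(S)$ as the minimum capacity cut by an extension of the indicator of $S$ to all nodes. Then $\mathrm{cut}_T(S)\ge\mathrm{cut}_G(S)$. Nodes with one child can be suppressed without changing $\mathrm{cut}_T$.

A *demand* in a graph $H$ is a nonnegative function $D$ on pairs of vertices. For a labeling $z$ and a metric $\mathrm{dist}$, put
$$\mathrm{sep}_z(D)=\sum_{u,v}D(u,v)\mathbf 1\{z_u\ne z_v\},\qquad \mathrm{len}(D)=\sum_{u,v}D(u,v)\,\mathrm{dist}(u,v).$$

**Lemma 6 (From distances to cuts).** *Let $H$ be connected with positive weights, and consider a class of objects, each carrying a demand in $H$. Suppose that for all positive edge lengths $\ell$ we can sample, in polynomial time, an object with $\mathbb E\,\mathrm{len}(D)\le\kappa\sum_e w_e\ell_e$ in the shortest-path metric. Then we can sample, in polynomial time, an object with $\mathbb E\,\mathrm{sep}_z(D)\le6\kappa\,\mathrm{cut}_H(z)$ for every $z$.*

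Appendix A proves both lemmas.

## 4 Algorithm and Approximation for Prescribed Sizes

In this section we derive Theorems 2 and 1 from Theorem 3.

### 4.1 Pinning One Part

Let $T$ be a tree with positive capacities and at least $d\ge2$ leaves. A *cell partition* divides the nodes of $T$ into cells containing at most $d$ leaves each, and gives every cell a panel of $d$ leaves. Its demand is defined as follows. For each edge $e$ between cells and each endpoint $\nu$ of $e$, send the capacity of $e$ from $\nu$, spread evenly over the panel of $\nu$'s cell.

**Lemma 7 (Cells in a tree).** *Without predictions, one can sample in polynomial time a cell partition such that, for every labeling $z$ of the nodes, $\mathbb E\,\mathrm{sep}_z(D)$ is at most a constant times the capacity cut by $z$.*

The proof is in Appendix B.

**Lemma 8 (Binary decomposition).** *Given binary labels of advantage $\epsilon$ for $S^\star$, one can compute in polynomial time a partition with pins in $\{\pm1\}$ and pieces of size at most $d=\lceil8\epsilon^{-2}\ln(20n^2)\rceil$. There is an event $\mathcal G$ of probability at least $1-1/(20n)$ such that*
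$$\mathbb E[\mathrm{err}(x)\mathbf 1_{\mathcal G}]\le O(\log(1/\epsilon))\,\mathrm{cut}_G(S^\star).$$

*Proof.* Treat the components of $G$ separately. A component with at most $d$ vertices becomes one piece and has no boundary.

For a larger component, split the labels into two copies of advantage $\epsilon/2$. Use the first to build $T$ by Theorem 3, and suppress nodes with one child so that all capacities are positive. Apply Lemma 7. The pieces are the nonempty leaf sets of the cells. Pin each piece to the majority of the second-copy labels on its panel.

Let $\mathcal G$ be the event that every pin agrees with $x$ on at least a quarter of its panel. By Hoeffding's inequality, a given piece violates this with probability at most $e^{-d\epsilon^2/8}\le1/(20n^2)$. There are at most $n$ pieces.

Assume $\mathcal G$, and let $z$ be an optimal extension of $x$ to $T$. Consider an edge $uu'$ of $G$ with $u\in P$, $u'\notin P$ and $x_u\ne g(P)$. Its tree path first leaves the cell of $u$ along some edge $e$, from some node $\nu$.

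If $z_\nu\ne x_u$, the path uses an edge cut by $z$. Otherwise $z_\nu\ne g(P)$, so $z$ separates at least a quarter of the demand sent for $(e,\nu)$. The capacity of a tree edge is the weight of the paths using it, so
$$\mathrm{err}(x)\le2\,\mathrm{cut}_T(S^\star)+4\,\mathrm{sep}_z(D).$$
Now take expectations, using Lemma 7 and Theorem 3. □

### 4.2 Combining the Parts

We use the following result of Kleinberg and Tardos (2002). If each vertex of a weighted graph has a list of allowed labels, one can find in polynomial time an allowed labeling whose cut is at most twice the minimum.

*Proof of Theorem 2.* Let $S_a^\star=(f^\star)^{-1}(a)$. For each $a$, Lemmas 5(i) and 8 give a partition $\mathcal P_a$ into pieces of size at most $d=O(\epsilon^{-2}\log n)$, with error $\mathrm{err}_a$ relative to $S^\star_a$. Put
$$\beta=\sum_a\big(\mathrm{cut}_G(S_a^\star)+\mathrm{err}_a\big).$$
All $q$ events $\mathcal G$ hold with probability at least $19/20$. Since $\sum_a\mathrm{cut}_G(S_a^\star)=2\,\mathrm{cut}_G(f^\star)$, Markov's inequality gives $\beta\le O(\log(1/\epsilon))\,\mathrm{cut}_G(f^\star)$ with probability at least $9/10$. No independence between different $a$ is needed.

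Let $U_a$ be the union of the pieces of $\mathcal P_a$ pinned to $+1$. An edge leaving $U_a$ is either cut by $S_a^\star$ or counted in $\mathrm{err}_a$. Thus $\sum_a\mathrm{cut}_G(U_a)\le\beta$. For each $P\in\mathcal P_a$ pinned to $+1$, output $P\setminus\bigcup_{b<a}U_b$ with pin $a$.

It remains to partition $W=V\setminus\bigcup_aU_a$. Allow $v\in W$ every label $(a,Q)$ with $v\in Q\in\mathcal P_a$. Each such $Q$ is pinned to $-1$. Choosing $a=f^\star(v)$ cuts weight at most $\beta$ in $G[W]$, because an edge inside $S_a^\star$ between two such pieces is counted in $\mathrm{err}_a$. We can therefore find an allowed labeling that cuts at most $2\beta$. Output its classes, which have size at most $d$, with arbitrary pins.

Each edge between output pieces is of one of three kinds.

- It leaves some $U_b$. These edges weigh at most $\beta$.
- It lies inside $W$. These edges weigh at most $2\beta$.
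- Its ends lie in the same nonempty collection of sets $U_b$. If $a$ is the least such index, its ends lie in different pieces of $\mathcal P_a$, and its error is counted in $\mathrm{err}_a$.

Counting both ends for the first two kinds gives $\mathrm{err}(f^\star)\le7\beta$. □

### 4.3 Approximation Guarantee

*Proof of Theorem 1.* Take the pinned partition of Theorem 2, with pieces of size at most $d$. A *plan* divides each piece $P$ into a set that stays in part $g(P)$ and some *blocks*, which may be sent to any parts. Its cost is the weight cut inside the pieces, plus $w(u,V\setminus P)$ for every vertex $u$ in a block of $P$.

Let $w_0$ be the weight between pieces with different pins. Wherever the blocks go, the resulting partition cuts at most $w_0$ plus the cost of the plan.

The target defines a plan whose blocks are the nonempty sets $P\cap S_a^\star$ with $a\ne g(P)$. Its cost is $\mathrm{err}(f^\star)$ plus the weight that $f^\star$ cuts inside pieces. Also, $w_0$ is at most $\mathrm{err}(f^\star)$ plus the weight that $f^\star$ cuts between pieces. So any plan that costs no more than the target's yields
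$$\mathrm{cut}_G(f)\le\mathrm{cut}_G(f^\star)+2\,\mathrm{err}(f^\star).$$
It remains to find such a plan together with a placement of its blocks.

*Part (a).* Let $V_a$ be the union of the pieces pinned to $a$. We choose at most one block $X_P$ per piece, at cost $\mathrm{cut}_G(X_P)$. For each $a$, solve the linear program
$$\min\sum_{P\subseteq V_a}\Big(\sum_{uv\in E[P]}w_{uv}|\xi_u-\xi_v|+\sum_{u\in P}w(u,V\setminus P)\,\xi_u\Big)$$
over $\xi\in[0,1]^{V_a}$ with $\sum_u\xi_u\ge|V_a|-k_a$. The indicator of $V_a\setminus S_a^\star$ is feasible. Hence the optimal values sum to at most the cost of the target's plan.

Thresholding $\xi$ at a uniform level gives each piece a distribution over at most $d+1$ sets, preserving expected cost and size. Re-optimize these distributions subject to the one size constraint. At a vertex of this second linear program, all pieces but at most one choose a single set. Give the exceptional piece no block. The cost does not increase, and at most $k_a+d$ vertices stay in part $a$.

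Finally, send the blocks one at a time to any part that is still below its prescribed size. Such a part exists because $\sum_ak_a=n$. Every part ends with at most $k_a+d$ vertices.

*Part (b).* Use dynamic programming over the parts in order. For part $a$, process its pieces one at a time, trying all of the at most $(d+1)^d$ divisions of each. Then choose how many blocks of each size the part receives, so that its size becomes exactly $k_a$.

The state records the current size of the part and, for each $s\le d$, the number of blocks of size $s$ released so far minus the number received. These differences lie in $[-n,n]$ and must all end at zero. This finds a cheapest plan admitting an exact placement in time $n^{O(d)}$. The target's plan is one of the candidates. □

## 5 A Prediction-Guided Decomposition Tree

In this section we prove Theorem 3. We may assume that $G$ is connected, since trees for the components can be joined by edges of capacity zero. Write $B=\mathrm{cut}_G(S^\star)$ and $L=\lceil C\epsilon^{-4}\rceil$, where $C$ is a large absolute constant.

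### 5.1 The Algorithm

A *starting forest* is a rooted forest with leaf set $V$. Each root has a panel of $L$ vertices, and these panels are pairwise disjoint. A panel need not lie among the leaves of its tree. Every other node has a representative vertex, and each leaf represents itself.

The forest's demand is defined edge by edge. A non-root node with leaf set $A$ sends $\mathrm{cut}_G(A)$ from its representative to that of its parent. If the parent is a root, this amount is spread evenly over the root's panel.

**Lemma 9 (Starting forest).** *For any $2\le L\le n$, one can sample in polynomial time, without predictions, a starting forest for which $Z:=\mathrm{sep}_x(D)$ satisfies $\mathbb EZ\le O(\log L)\,B$.*

The proof is in Appendix B. If $n\le L$, apply the lemma with $n$ in place of $L$. There is then a single tree. Labeling its root by the majority of $x$ and the other nodes by their representatives gives $\mathrm{cut}_T(S^\star)\le2Z$, as required. From now on, $n>L$.

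We grow the forest upward. Its roots are the nodes of a connected graph $H$, obtained from $G$ by contracting their leaf sets and deleting loops. The weighted degree $\deg(u)$ in $H$ is the capacity of the next tree edge above $u$. Each node has a *color* $c_u\in\{\pm1\}$ and a panel $\pi_u$, now viewed as a probability distribution on $V$. The panels always have disjoint supports.

For $t\ge0$ put
$$\epsilon_t=\frac{\epsilon}{2(t+1)^2},\qquad\eta_t=\frac1{8(t+1)^2},\qquad\tau_t=2\sum_{s=0}^t\eta_s<\frac12,$$
and let $\tau_{-1}=0$. Lemma 5 supplies independent label vectors $y^{(t)}$ of advantage $\epsilon_t$. The algorithm alternates two operations.

**Test $t$.** For each tested node compute $\hat m_u=\frac1{2\epsilon_t}\sum_v\pi_u(v)y^{(t)}_v$. Flip its color if $c_u\hat m_u<-\tau_{t-1}-\eta_t$.

**Sweep $\sigma$.** Nodes of color $-\sigma$ are *passive* and keep their colors and panels. Nodes of color $\sigma$ are replaced as follows.

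1. Every node $u$ independently draws a *pointer* $p(u)$, a neighbor chosen with probability proportional to edge weight.
2. A node $u$ of color $\sigma$ is *absorbed* into $p(u)$ if $p(u)$ is passive and at least $3/4$ of $\deg(u)$ goes to passive nodes. Its *route* is the edge $u\,p(u)$.
3. Independently, draw all edges between nodes of color $\sigma$, including absorbed nodes, without replacement and with probabilities proportional to weight. Build a matching greedily in this order. Each matched edge $ab$ creates a *new node* with color $\sigma$ and panel $(\pi_a+\pi_b)/2$.
4. Let $u$ have color $\sigma$ and not be absorbed. It has a neighbor of color $\sigma$, so let $ua$ be its first drawn edge. Either $ua$ is matched, or $a$ was matched earlier by an edge $ab$. The route of $u$ is $(ua)$ or $(ua,ab)$, respectively. Send $u$ to the new node created by the last edge of its route.

New nodes that receive nothing are discarded. Write $F(u)$ for the destination of $u$, with $F(u)=u$ for passive nodes. The sweep adds a layer to the forest, in which $F(u)$ is the parent of $u$. Each test with $t\ge1$ also adds a layer, with one parent per node.

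**Algorithm 1** (Prediction-guided contraction)

1. Sample a starting forest. Give each root the uniform distribution on its panel and the color $+1$.
2. For $i=0,1,\dots$, run Test $2i$ on all nodes, Sweep $+1$, Test $2i+1$ on the nodes of color $+1$, and Sweep $-1$.
3. As soon as an operation ends with a single node in $H$, return the tree.

Every passive node of a sweep was tested immediately before it. Every node present at the end of a round was created during that round. Since panels have disjoint supports, it follows that $\|\pi_u\|_\infty\le2^{-\lfloor t/2\rfloor}/L$ at Test $t$. In particular, there are $O(\log n)$ rounds.

### 5.2 The Potential

Let $m_u=\sum_v\pi_u(v)x_v$. A tested node *fails* if $|\hat m_u-m_u|>\eta_t$. The labels $y^{(t)}$ are independent of the past, so Hoeffding's inequality bounds the conditional failure probability by
$$2\exp\Big(-\frac{\epsilon^2L\,2^{\lfloor t/2\rfloor}}{128(t+1)^8}\Big)\le\delta_t:=\frac{34^{-t}}L.\tag{1}$$
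The inequality holds for large $C$, because $\epsilon^2L\ge\sqrt{CL}$ and $2^{\lfloor t/2\rfloor}/(t+1)^8=\Omega(t+1)$.

A node is *pure* if $|m_u|=1$. For the analysis, define
$$z_u=\begin{cases}m_u&\text{if $u$ is pure,}\\ c_u&\text{otherwise.}\end{cases}$$
This extends $x$ to the forest. Non-root nodes of the starting forest take the values of their representatives. Its roots take their $z$-values after Test 0. Each later layer takes its $z$-values when it is added.

Let $\mathrm{Pay}$ be the capacity of the forest edges cut by this extension, and set
$$\Phi=\mathrm{Pay}+2\,\mathrm{cut}_H(z).$$
At termination, $\mathrm{cut}_T(S^\star)\le\Phi$.

Between Tests $t$ and $t+1$, call a node *sound* if $c_um_u\ge-\tau_t$. An unsound node is *wrong* if it is pure, and *doubtful* otherwise. Thus $z_u\ne c_u$ exactly when $u$ is wrong. We track two kinds of edges of $H$.

- An edge is *active* unless both ends are pure and have the same value of $m$.
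- An edge is *dangerous* if it has a doubtful end, or if it has a wrong end and is cut by $z$.

Every dangerous edge is active. Write $\mathrm{Act}$ and $\mathrm{Dang}$ for the two total weights. A prime denotes the value after an operation.

### 5.3 One Test and One Sweep

The *load* of an edge in a sweep is the sum of $\deg(u)$ over the nodes $u$ whose routes contain it.

**Lemma 10 (Loads).** *Conditioned on $H$ and its colors, every edge $e$ has expected load at most $16w_e$.*

*Proof.* An edge with a passive end can be used only as the pointer of its other end. Its expected load is at most $w_e$.

Let $\deg_\sigma(u)$ be the weight from $u$ to nodes of color $\sigma$. If $u$ has color $\sigma$, then
$$\deg(u)\cdot\mathbb P[u\text{ is not absorbed}]\le4\deg_\sigma(u).$$
Indeed, either $\deg_\sigma(u)>\deg(u)/4$, or the probability equals $\deg_\sigma(u)/\deg(u)$. The matching is independent of the pointers. It therefore suffices to prove the bound $4w_e$ when every such $u$ sends $\deg_\sigma(u)$ along the route of Step 4.

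As a first edge, $e=ab$ receives expected load $w_e$ from each end. For its use as a second edge through $a$, condition on the history just before $a$ is matched, and on the next draw matching $a$. Let $U$ be the set of unmatched neighbors of $a$ of color $\sigma$. No edge from $a$ to $U$ has been drawn, so the next edge is $e$ with probability at most $w_e/w(a,U)$.

A node $u$ that later takes the route $(ua,e)$ has no drawn edge so far, and so lies in $U$. Its first edge is $ua$ with conditional probability $w_{ua}/\deg_\sigma(u)$. Such nodes contribute expected load at most $w(a,U)$. The two factors multiply to $w_e$, and the same bound holds through $b$. □

**Lemma 11 (Tests).** *A test leaves $\mathrm{Act}$ unchanged, and every tested node that does not fail is sound afterward. For $t\ge1$, conditioned on the state before Test $t$,*
$$\mathbb E[\Phi'-\Phi]\le6\,\mathrm{Dang}+6\delta_t\mathrm{Act},\qquad\mathbb E\,\mathrm{Dang}'\le3\,\mathrm{Dang}+4\delta_t\mathrm{Act}.$$
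*If all nodes are tested, including when $t=0$, then $\mathbb E\,\mathrm{Dang}'\le2\delta_t\mathrm{Act}$.*

*Proof.* Suppose that $u$ is tested and does not fail. If it keeps its color, then $c_um_u\ge-\tau_{t-1}-2\eta_t=-\tau_t$. If it flips, then its old color satisfies $c_um_u<-\tau_{t-1}$, so it was unsound and becomes sound.

Let $Y$ be the sum, over failed nodes, of their incident active weight. Then $\mathbb EY\le2\delta_t\mathrm{Act}$.

The value $z_u$ changes only when an impure node flips. Such a node was doubtful or has failed, and all its edges are active. The total degree $X$ of these nodes is therefore at most $2\,\mathrm{Dang}+Y$. Moreover, $\Phi'-\Phi\le3X$.

An edge that is dangerous afterward is so because of some unsound end. If that end was tested, it failed, and the edge is counted in $Y$. If it was not tested, it was already unsound. The edge was then already dangerous or has an end counted in $X$. Hence $\mathrm{Dang}'\le Y+\mathrm{Dang}+X$, and $\mathrm{Dang}'\le Y$ if all nodes are tested. □

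The next lemma is the core of the proof. Its bound on the potential has no term proportional to $\mathrm{cut}_H(z)$.

**Lemma 12 (Sweeps).** *For the sweep following Test $t$, with expectations over the entire execution,*
$$\mathbb E[\Phi'-\Phi]\le48\,\mathbb E[\mathrm{Dang}+\delta_t\mathrm{Act}],$$
$$\mathbb E\,\mathrm{Dang}'\le17\,\mathbb E[\mathrm{Dang}+\delta_t\mathrm{Act}],\qquad\mathbb E\,\mathrm{Act}'\le17\,\mathbb E\,\mathrm{Act}.$$

*Proof.* *Exceptional edges.* The *span* of an edge $uv$ is $\{p(u),u,v,p(v)\}$. Call $uv$ *risky* if one of the edges $u\,p(u)$, $uv$ and $v\,p(v)$ is active. The expected risky weight is at most $3\,\mathrm{Act}$.

Call a risky edge *spoiled* if some node in its span failed Test $t$, and let $K$ be the spoiled weight. Spans and riskiness do not depend on the outcome of that test. Hence
$$\mathbb EK\le12\delta_t\,\mathbb E\,\mathrm{Act}.\tag{2}$$
All passive nodes were tested, so Lemma 11 gives the following fact.

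$(\ast)$ If an edge is risky but not spoiled, every passive node in its span is sound and has $z=-\sigma$.

*Exceptional routes.* Call a node *misrouted* if it is sent to a new node by a route containing a dangerous edge. Let $R$ be the total degree of the misrouted nodes. By Lemma 10,
$$\mathbb ER\le16\,\mathbb E\,\mathrm{Dang}.\tag{3}$$

Suppose that $u$ is sent to a new node and is not misrouted. The nodes on its route all have color $\sigma$, and none is doubtful. An edge between a wrong and a sound node of the same color is dangerous, so they are either all wrong or all sound.

In the first case the new node is pure with value $-\sigma$. In the second it is sound, since averaging preserves $\sigma m\ge-\tau_t$. In both cases,
$$z'_{F(u)}=z_u\quad\text{and }F(u)\text{ is not doubtful.}\tag{4}$$

*The potential.* Put $\tilde z_u=z_{p(u)}$ for absorbed nodes, and $\tilde z_u=z_u$ otherwise. Consider a node with $\tilde z_u\ne z_u$. Its pointer edge is active, so all its edges are risky. Let $K_u$ be the weight of its spoiled edges to passive nodes.

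By $(\ast)$, each unspoiled edge from $u$ to a passive node has $\tilde z=-\sigma$ at both ends. It is thus cut by $z$ and not by $\tilde z$. These edges weigh at least $\frac34\deg(u)-K_u$, and all other edges at $u$ weigh at most $\frac14\deg(u)+K_u$. An edge to a passive node is counted for only one $u$. Therefore
$$\mathrm{cut}_H(\tilde z)\le\mathrm{cut}_H(z)-\frac12\sum_{u:\,\tilde z_u\ne z_u}\deg(u)+2K.$$
In $\Phi$, this decrease pays for the tree edges above the absorbed nodes. By (4), $z'_{F(u)}=\tilde z_u$ unless $u$ is misrouted. Misrouted nodes add at most $R$ to each of $\mathrm{Pay}$ and the cut. So $\Phi'-\Phi\le4K+3R$, and (2) and (3) give the first claim.

*Dangerous edges.* Let $uv$ be neither dangerous nor spoiled, with no misrouted end, and with $F(u)\ne F(v)$. We show that its image is not dangerous. By symmetry it suffices to consider the end $F(u)$.

If $F(u)$ is new, it is not doubtful by (4). If it is passive and doubtful, it is an impure node in the span. The edge is then risky, which contradicts $(\ast)$.

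Now suppose that $F(u)$ is wrong and $\tilde z_u\ne\tilde z_v$. The edge is risky, so $F(u)$ is new by $(\ast)$. Then $z_u=-\sigma$ by (4), and $u$ is wrong. Also $\tilde z_v=\sigma$, so by $(\ast)$ the node $v$ is neither passive nor absorbed. Hence $z_v=\sigma$, which makes $uv$ dangerous, a contradiction.

Thus $\mathrm{Dang}'\le\mathrm{Dang}+K+R$, which gives the second claim.

*Active edges.* The image of $uv$ can be active only if $uv$ is active, or the route of $u$ or $v$ contains an active edge. So $\mathrm{Act}'$ is at most $\mathrm{Act}$ plus the total load on active edges. Lemma 10 gives the last claim. □

### 5.4 Distortion Guarantee

*Proof of Theorem 3.* We first bound the state after Test 0. Suppose that a child of a root $u$ has a representative $r$ with $x_r\ne z_u$. The separated fraction of its demand is the fraction of the panel on which $x=z_u$. This is always at least $1/L$, and it is at least $1/4$ if $u$ did not fail. Conditioned on the starting forest,
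$$\mathbb E\,\mathrm{Pay}\le(4+\delta_0L)Z=5Z.$$
An edge cut by $z$ in $H$ is either cut by $x$ or has a cut forest edge above one of its ends. So $\mathrm{cut}_H(z)\le B+\mathrm{Pay}$, and initially $\mathbb E\Phi\le O(\log L)B$.

Similarly, an active edge is either cut by $x$ or has, above one of its ends, a forest edge with at least a $1/L$ fraction of its demand separated. So initially $\mathrm{Act}\le B+LZ$.

Let $a_t$ be $\delta_t$ times the expected value of $\mathrm{Act}$ at Test $t$, counting zero after termination. Lemma 12 and (1) give
$$a_t\le\delta_t\,17^t\,(B+L\,\mathbb EZ)\le2^{-t}(B+\mathbb EZ).$$

Test $2i$ examines all nodes, so it resets $\mathbb E\,\mathrm{Dang}$ to at most $2a_{2i}$. By Lemmas 11 and 12, this expectation remains $O(a_{2i}+a_{2i+1})$ until Test $2i+2$. The same lemmas now bound the total expected increase of $\Phi$ by
$$O\Big(\sum_ta_t\Big)=O(B+\mathbb EZ).$$
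Hence $\mathbb E\,\mathrm{cut}_T(S^\star)\le O(\log L)B=O(\log(1/\epsilon))B$. □

**Corollary 13 (Densest $k$-Subgraph).** *Given an unweighted graph, $k$, $\epsilon$, and binary labels of advantage $\epsilon$ for a $k$-set $S^\star$, one can find in polynomial time a $k$-set $S$ with*
$$\mathbb E|E[S]|\ge|E[S^\star]|-O(\log(1/\epsilon))\,\mathrm{cut}_G(S^\star).$$

*Proof.* Let $\mathrm{vol}(S)$ be the sum of the degrees in $S$. Maximize $\mathrm{vol}(S)-\mathrm{cut}_T(S)$ over $k$-sets by dynamic programming on $T$, recording the side of each node and the number of chosen leaves below it. Then
$$2|E[S]|=\mathrm{vol}(S)-\mathrm{cut}_G(S)\ge\mathrm{vol}(S^\star)-\mathrm{cut}_T(S^\star)\ge2|E[S^\star]|-\mathrm{cut}_T(S^\star).$$
Apply Theorem 3. □

This bound is incomparable with that of Anonymous (2026). It is nearly optimal when the boundary of an optimal target is small relative to its interior, whatever the degrees.

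## 6 Lower Bounds

The first bound is a padded form of the argument of Andreev and Räcke (2006).

**Proposition 14 (Without predictions).** *For every fixed $\gamma>0$, it is NP-hard to achieve any finite factor for balanced partitioning, even if parts may have $n/q+n^{1-\gamma}$ vertices.*

*Proof.* By the strong NP-hardness of 3-Partition (Garey and Johnson, 1979), it is NP-hard to decide whether unary integers $s_i$ with sum $qs$ can be split into $q$ groups of sum $s$. Take disjoint paths with $Ms_i$ vertices, where $M$ is polynomially large and $M>(Mqs)^{1-\gamma}$. In a partition of cost zero, all sizes are multiples of $M$, so the permitted excess cannot be used. Such a partition exists exactly when the integers can be split. □

**Proposition 15 (Optimality of the tree).** *For every $\epsilon\le1/4$ there is a graph on which every algorithm that returns a decomposition tree has $\mathbb E\,\mathrm{cut}_T(S^\star)\ge\Omega(\log(1/\epsilon))\,\mathrm{cut}_G(S^\star)>0$ for some target $S^\star$.*

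*Proof.* Take the $N\times N$ grid with $N=\lfloor\epsilon^{-1/2}\rfloor$. The targets are its $2(N-1)$ straight horizontal and vertical cuts, each of weight $N$.

We remove the predictions by a likelihood comparison, as in Anonymous (2026). Under any target, every label vector has at least $(1-2\epsilon)^{N^2}\ge1/16$ times its uniform probability. It therefore suffices to show that every tree $T$ satisfies $\sum_S\mathrm{cut}_T(S)=\Omega(N^2\log N)$, where $S$ ranges over the targets. This is a form of the grid bound of Alon et al. (1995).

Fix an optimal extension of each target. Give each tree edge a length equal to the number of extensions that cut it. The resulting distance $\mathrm{dist}_T$ dominates the grid distance, and
$$\sum_S\mathrm{cut}_T(S)=\sum_{uv\in E}\mathrm{dist}_T(u,v).$$

We claim that the boundary of each axis-parallel square of side $r$ contains an edge with $\mathrm{dist}_T\ge r/2$. Split the boundary into three arcs: the bottom side, the left side, and the rest. On each arc, the tree path of some edge passes through the tree median of the three splitting corners.

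If the claim failed, there would be one vertex on each arc, at pairwise distances below $r$. But a vertex of the third arc is at distance at least $r$ from either the whole bottom side or the whole left side.

For $r\le N/2$ there are at least $N^2/4$ such squares, and each edge lies on at most $2r$ of them. So at least $N^2/(8r)$ edges have $\mathrm{dist}_T\ge r/2$. Summing over $r$ proves the bound. □

## A Deferred Technical Preliminaries

*Proof of Lemma 5.* (i) Let $I$ indicate that the vertex's label names the given part. Output $+1$ with probability
$$\frac12+\frac12\Big(I-\frac{1-2\epsilon}q-\epsilon\Big)\in[0,1].$$
The mean of this expression is $1/2+\epsilon/2$ inside the part and $1/2-\epsilon/2$ outside it.

(ii) Treat each vertex independently. Let $Q_+$ and $Q_-$ be the desired product laws on $\{\pm1\}^{s+1}$ for $x_v=1$ and $x_v=-1$. Let $Q=(Q_++Q_-)/2$, which is symmetric under negation. Then $Q_\pm(b)=Q(b)(1\pm h(b))$, where
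$$h(b)=\tanh\Big(\sum_tb_t\,\mathrm{artanh}(2\epsilon_t)\Big).$$
Since $\tanh$ is subadditive on $[0,\infty)$, we have $|h|\le2\epsilon$.

Draw $b$ from $Q$. Output $b$ with probability $\frac12(1+y_vh(b)/(2\epsilon))$, and $-b$ otherwise. As $h$ is odd, the output law given $y_v$ is $Q(b)(1+y_vh(b)/(2\epsilon))$. Averaging over $y_v$ gives $Q(b)(1+x_vh(b))$, as required. □

*Proof of Lemma 6.* Let $H$ have $M$ edges. Start with $\mu_e=1$ for all $e$, and repeat the following while $\sum_e\mu_e<2M^2$.

Set $\ell_e=\mu_e/w_e$, and sample objects until one has $\mathrm{len}(D)\le2\kappa\sum_e\mu_e$. This takes at most two trials in expectation. Route $D$ along shortest paths, and let $\gamma_e$ be the flow on $e$ divided by $w_e$. Then $\sum_e\mu_e\gamma_e\le2\kappa\sum_e\mu_e$. If all $\gamma_e$ vanish, return this object. Otherwise record it with weight $\lambda=1/\max_e\gamma_e$, and multiply each $\mu_e$ by $1+\lambda\gamma_e$.

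Each iteration doubles some $\mu_e$, so there are $O(M\log 2M)$ iterations. Let $\Lambda$ be the total recorded weight. At the end,
$$2\ln M\le\ln\sum_e\mu_e\le\ln M+2\kappa\Lambda,$$
and hence $\ln\sum_e\mu_e\le4\kappa\Lambda$. Since $1+s\ge2^s$ on $[0,1]$, the sum of $\lambda\gamma_e$ over all iterations is at most $\log_2\mu_e\le6\kappa\Lambda$.

Return a recorded object with probability proportional to its weight. The expected flow on each edge is at most $6\kappa w_e$. Every separated demand crosses an edge cut by $z$, which proves the lemma. □

## B Complete Proofs for the Prediction-Free Constructions

Both proofs apply Lemma 6 and use the same random scales. Fix a finite metric, a set of marked points, and a panel size of at least two. Let $\rho(u)>0$ be the least radius of a closed ball around $u$ that contains enough marked points for a panel. The function $\rho$ is 1-Lipschitz.

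Choose $\theta$ uniformly in $[0,1)$, put $r_j=2^{j+\theta}$, and let $J(u)$ be the largest $j$ with $r_j\le\rho(u)/2$. Then $r_{J(u)}>\rho(u)/4$. If $s=\mathrm{dist}(u,v)$ and $\rho=\rho(u)\le\rho(v)$, then
$$\mathbb P[J(u)\ne J(v)]\le\log_2(1+s/\rho)\le2s/\rho.\tag{5}$$

*Proof of Lemma 7.* Give the edges of $T$ positive lengths, mark the leaves, and use panel size $d$. For each scale $j$, choose a uniform offset in $[0,r_j)$. Delete every edge containing a point whose distance from the root equals this offset modulo $r_j$. The remaining components have diameter below $2r_j$, and an edge of length $s$ is deleted with probability at most $s/r_j$.

Put two nodes in the same cell if they have the same value $j$ of $J$ and lie in the same component at scale $j$. The cell of $u$ lies within distance less than $\rho(u)$ of $u$, so it has fewer than $d$ leaves. Its panel consists of the $d$ leaves nearest to an arbitrary member of the cell. These leaves lie within $3\rho(u)$ of $u$.

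By (5), an edge of length $s$ joins different cells with probability at most $\min\{1,6s/\rho\}$. It then contributes at most $3(2\rho+s)$ times its capacity to $\mathrm{len}(D)$. Its expected contribution is thus $O(s)$ times its capacity. Lemma 6 applies with $\kappa=O(1)$. □

*Proof of Lemma 9.* Give the edges of $G$ positive lengths, mark all vertices, and use panel size $L$.

*Panels.* Process the vertices in increasing order of $\rho$. Select the $L$ vertices nearest to $u$ as a panel if they are disjoint from all earlier panels. For every $u$, its $L$ nearest vertices meet a panel selected for some $u'$ with $\rho(u')\le\rho(u)$. Assign this panel to $u$. All its points lie within $3\rho(u)$ of $u$.

*The forest.* Order $V$ uniformly at random. Let $\phi_j(u)$ be the first vertex within distance $r_j$ of $u$. Choose $j_0$ with $2^{j_0+3}$ below the minimum distance, so that $j_0\le J(u)$ and $\phi_{j_0}(u)=u$.

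For $j_0\le j\le J(u)$, the level-$j$ node above $u$ is the tuple
$$\big(J(u);\ \phi_{J(u)}(u),\dots,\phi_j(u)\big),$$
with representative $\phi_j(u)$. The level-$j_0$ node is the leaf $u$. Each panel has one root, and the top node above $u$ is attached to the root of the panel assigned to its representative. Unused roots are discarded.

Define the length of a forest edge as the average distance traveled by its demand. Below the top level, the edge above a level-$j$ node has length at most $3r_j$. At the top level it has length at most $3(\rho(u)+r_j)\le15r_j$. Hence the edges above $u$'s nodes of levels up to $j$ have total length at most $30r_j$, and its whole path to the root has length at most $15\rho(u)$.

*Expected length.* We have $\mathrm{len}(D)=\sum_{uv\in E}w_{uv}\Gamma_{uv}$, where $\Gamma_{uv}$ is the total length of the forest edges lying above exactly one of $u$ and $v$. With $s$ and $\rho$ as in (5), we show that $\mathbb E\,\Gamma_{uv}=O(s\log L)$.

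We always have $\Gamma_{uv}\le15(2\rho+s)$. This suffices if $s\ge\rho/4$, so assume $s<\rho/4$. By (5), the event $J(u)\ne J(v)$ contributes $O(s)$. When $J(u)=J(v)$,
$$\Gamma_{uv}\le60\sum_{j:\,r_j\le\rho/2}r_j\,\mathbf 1\{\phi_j(u)\ne\phi_j(v)\}.\tag{6}$$

Let $b(r)$ be the number of vertices within distance $r$ of $u$. At radius $r\ge s$, the two centers differ with probability at most
$$1-\frac{b(r-s)}{b(r+s)}\le\ln\frac{b(r+s)}{b(r-s)}.$$
Averaging over $\theta$, the sum in (6) has expectation at most
$$\frac1{\ln2}\Big(s+\int_s^{\rho/2}\ln\frac{b(r+s)}{b(r-s)}\,dr\Big)\le\frac{s+2s\ln b(\rho/2+s)}{\ln2}.$$
Since $\rho/2+s<\rho$, we have $b(\rho/2+s)<L$. Lemma 6 therefore applies with $\kappa=O(\log L)$. □
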